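\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\G}{\mathsf{\Gamma}}
\newcommand{\Gext}{\mathsf{\Gamma}_{\mathrm{ext}}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\title{A Short Proof of Transverse Exponential Stability
for a Unicycle Following a Path on a Surface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the two path-following theorems of Akhtar
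and Al Lawati for a unicycle on a surface in $\R^3$, one for fixed and one
for variable speed. The hypotheses are theirs: the surface and the path are
regular level sets of $C^2$ functions, the speed is nonzero, and the
variable-speed design uses a second output independent of the first. As in
their proofs, exponential stability is measured in transverse coordinates,
for as long as the solution stays in the domain of the feedback. We solve
for the heading in terms of the rate of change of the path error. The
resulting formula provides the transverse coordinates for both designs, and
replaces a rank computation on the unit tangent bundle and the normal-form
theorem of feedback linearization. We also deduce a distance estimate on
compact sets, and show by example that the distance to a noncompact path
need not decay.
\end{abstract}

\section{Introduction}

Path following asks a vehicle to reach a curve and travel along it, with no
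schedule imposed. For the planar unicycle, standard solutions use a Frenet
frame~\cite{MicSam93}, transverse feedback
linearization~\cite{NieMag04}, or a guiding vector
field~\cite{KapProCao18}. Adding an integrator to the speed input makes the
planar model feedback linearizable at nonzero speed~\cite{OriDeLVen02}.

Akhtar and Al Lawati~\cite{AkhLaw26} recently treated the problem on a
curved surface, building on the model of~\cite{MccReyReh17}. They designed a
static and a dynamic controller, and showed that each stabilizes the set of
states that lie on the path and point along it
\cite[Theorems~4 and~8]{AkhLaw26}. Their argument takes two propositions and
four lemmas, and is the only proof we know of. Its main task is to show that
the path error and its derivative are coordinates transverse to the target
set. For fixed speed, this is done by a rank computation on the unit tangent
bundle followed by the submersion theorem. For variable speed, it is done
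again, by the normal-form theorem for systems of full vector relative degree.

Neither step is needed. Up to a choice of sign, the position, the speed, and
the derivative of the path error determine the heading by an explicit
formula. That derivative can therefore replace the heading as a state
variable. The speed is only a parameter in the formula, so one substitution
serves both controllers. The same formula shows that the static feedback is
nonsingular on the target set and gives the motion along the path.

The ingredients have planar precedents. We expand the velocity in the frame
formed by a gradient and its quarter-turn, which is the frame used
in~\cite{KapProCao18}. When the path error is a signed distance in the plane,
the expansion reduces to the Frenet relation $\dot l=v\sin\theta$ between
lateral offset and heading error~\cite{MicSam93}. Recovering the heading from
output derivatives is familiar from~\cite{OriDeLVen02}. An explicitly
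inverted state transformation also appears in~\cite{Akh26}, for a fully
actuated rigid body in tubular coordinates. The controllers, the theorems,
the differentiation formula~\eqref{eq:ddot}, and the invertibility
of~\eqref{eq:A} are from~\cite{AkhLaw26}; we reprove everything that we use.

This note contributes the following:
\begin{enumerate}
\item a proof of both theorems of~\cite{AkhLaw26} from a single lemma, under
the original hypotheses and in the transverse sense of
Definition~\ref{def:les}; see Lemma~\ref{lem:heading} and
Theorems~\ref{thm:fixed} and~\ref{thm:dyn};
\item a separate account of what this stability means for distances: an
exponential estimate holds on compact subsets of the feedback domain, and can
fail without compactness; see Section~\ref{sec:examples}.
\end{enumerate}

\noindent\textbf{Notation:}
Inner products, norms, and distances are Euclidean. Tangent vectors to a
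surface are regarded as vectors in $\R^3$, and $\dd f[w]$ is the derivative of
$f$ in the direction $w$. Base points are omitted when clear.

\section{Mathematical Preliminaries}

Fix $r\ge2$. Let $\M=\phi^{-1}(0)$, where $\phi:\R^3\to\R$ is $C^r$ and has
$0$ as a regular value, and let $n$ be the normalized gradient of $\phi$
along $\M$. For $f\in C^2(\M)$, the field $\grad f:\M\to\R^3$ is the tangent
field with $\dd f[w]=\langle\grad f,w\rangle$ for tangent $w$. The Riemannian
Hessian of $f$ satisfies
\[
\Hess f(w,w)=\langle\dd(\grad f)[w],w\rangle ,
\]
and this may be taken as its definition. We use one fact of differential
topology: if $f$ is $C^r$ and $\dd f(x)\ne0$, then $f$ is the first
coordinate of a $C^r$ chart $(f,\eta)$ of $\M$ near $x$. This is the fact that
makes a regular level set a curve.

\section{Modeling}

A configuration is a position and a unit heading, that is, a point of
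\[
\Q=\{(x,\tau):x\in\M,\ \tau\in\mathsf{T}_x\M,\ \|\tau\|=1\}.
\]
With $\sigma=n\times\tau$, the pair $\{\tau,\sigma\}$ is an orthonormal basis
of $\mathsf{T}_x\M$. Taking the signed speed $z$ as a state, the model
of~\cite{AkhLaw26} on $\Q\times\R$ is
\begin{equation}\label{eq:model}
\dot x=z\tau,\quad
\dot\tau=\omega\sigma-z\langle\tau,\dd n[\tau]\rangle n,\quad
\dot z=\bar u,
\end{equation}
with inputs $\bar u$ and $\omega$. The fixed-speed model is the case
$\bar u=0$ on the slice $z=\bar v$, which we identify with $\Q$.

For $f\in C^2(\M)$, we have $\dot f=z\langle\grad f,\tau\rangle$ along
\eqref{eq:model}. Differentiate the three factors in turn. The normal part of
$\dot\tau$ is orthogonal to $\grad f$ and drops out, leaving
\begin{equation}\label{eq:ddot}
\ddot f=\dd f[\bar u\tau+z\omega\sigma]+z^2\Hess f(\tau,\tau).
\end{equation}

\section{Problem Formulation}

Let $h_1\in C^r(\M)$ have $0$ as a regular value. The path and the
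path-following manifold are
\[
\C=h_1^{-1}(0),\quad
\G=\{(x,\tau)\in\Q:h_1(x)=0,\ \dd h_1[\tau]=0\}.
\]
For the variable-speed design, take $h_2\in C^r(\M)$, put $h=(h_1,h_2)$, and
define
\begin{align*}
\mathcal X&=\{(x,\tau,z)\in\Q\times\R:
   \operatorname{rank}\dd h(x)=2,\ z\ne0\},\\
\Gext&=\mathcal X\cap(\G\times\R).
\end{align*}
A $C^1$ function $\upsilon_d:\R\to\R$ prescribes the rate of $h_2$, and the
longitudinal error is $e_2=\dot h_2-\upsilon_d(h_2)$. In~\cite{AkhLaw26},
$\upsilon_d$ is also bounded away from zero; we will not need this.

Each feedback below is continuous on an open subset $\mathcal D$ of its
state space. A \emph{solution} always means a closed-loop solution in
$\mathcal D$, and assertions about it refer to the times $t\ge0$ at which it
exists there. A set is forward invariant if every solution starting in it
remains in it. The next definition spells out the stability property
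established in the proofs of~\cite{AkhLaw26}, where the term is used without
a formal definition.

\begin{definition}\label{def:les}
A map $\xi:\mathcal D\to\R^2$ gives \emph{transverse coordinates} for
$\mathsf S\subset\mathcal D$ if $\mathsf S=\xi^{-1}(0)$ and, near each point
of $\mathsf S$, the components of $\xi$ are the first two coordinates of a
$C^{r-1}$ chart. The set $\mathsf S$ is \emph{locally exponentially stable}
in $\mathcal D$ if there are transverse coordinates $\xi$ and constants
$c,\lambda>0$ such that every solution satisfies
\begin{equation}\label{eq:decay}
\|\xi(t)\|\le c\,e^{-\lambda t}\|\xi(0)\|.
\end{equation}
\end{definition}

\begin{problem}\label{prob:fixed}
For a constant speed $\bar v\ne0$, choose $\omega$ so that $\G$ is forward
invariant and locally exponentially stable.
\end{problem}

\begin{problem}\label{prob:dyn}
Choose $(\bar u,\omega)$ on $\mathcal X$ so that $\Gext$ has these two
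properties and $e_2$ decays exponentially.
\end{problem}

\section{Feedback Control Scheme 1}

We leave $z$ free for the moment, so that the lemma below covers both
schemes. Put $g=\grad h_1$, and define on $\Q\times\R$
\[
\xi_1=h_1,\qquad
\xi_2=\dot h_1=z\langle g,\tau\rangle,\qquad
a=z\langle g,\sigma\rangle .
\]
Where $z\ne0$, the map $\xi=(\xi_1,\xi_2)$ vanishes exactly when
$(x,\tau)\in\G$.

\begin{lemma}\label{lem:heading}
Wherever $g\ne0$,
\begin{equation}\label{eq:heading}
z\tau=\frac{\xi_2\,g+a\,(g\times n)}{\|g\|^2},
\qquad
a^2=z^2\|g\|^2-\xi_2^2 .
\end{equation}
If $(x,\tau)\in\G$ and $z\ne0$, then $a\ne0$, and near this point $\xi$ is
part of a $C^{r-1}$ chart, both of $\Q\times\R$ and of the slice of constant
$z$.
\end{lemma}

\begin{proof}
The vectors $g$ and $g\times n$ form an orthogonal basis of
$\mathsf{T}_x\M$, and both have length $\|g\|$. Their inner products with
$z\tau$ are $\xi_2$ and $z\langle g,n\times\tau\rangle=a$. This gives the
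first identity, and taking norms gives the second. On $\G$ we have $g\ne0$
and $\xi_2=0$, so $|a|=|z|\,\|g\|>0$.

On each of the open sets $\{\pm a>0\}$, consider the substitution
\[
(x,\tau,z)\longmapsto(x,\xi_2,z).
\]
It is a $C^{r-1}$ diffeomorphism onto the open subset
$\{|\xi_2|<|z|\,\|g(x)\|\}$ of $\M\times\R^2$, because \eqref{eq:heading},
with $a=\pm(z^2\|g\|^2-\xi_2^2)^{1/2}$, is a $C^{r-1}$ formula for its
inverse. Near a point of $\C$, write $x$ in a chart $(h_1,\eta)$ of $\M$. Then
$(\xi_1,\xi_2,\eta,z)$ is a chart of $\Q\times\R$, and fixing $z$ gives a
chart of the slice.
\end{proof}

Now set $z=\bar v\ne0$ and $\bar u=0$. Let $\mathcal U\subset\Q$ be any open
neighborhood of $\G$ on which $a\ne0$. By Lemma~\ref{lem:heading}, the whole
set $\{a\ne0\}$ is one such neighborhood. For $k_1,k_2>0$, the static feedback
of~\cite{AkhLaw26} is
\begin{equation}\label{eq:static}
\omega=\frac{\nu-\bar v^2\Hess h_1(\tau,\tau)}{a},
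\qquad
\nu=-k_1\xi_1-k_2\xi_2 .
\end{equation}
Orient $\C$ by the unit tangent field $t_\C=(g\times n)/\|g\|$, and let $s$ be
a local arc length in this direction.

\begin{theorem}[{\cite[Theorem~4]{AkhLaw26}}]\label{thm:fixed}
Let $0$ be a regular value of $h_1$ and let $\bar v\ne0$. The feedback
\eqref{eq:static} is well defined on $\mathcal U$, and:
\begin{enumerate}
\item[(i)] every solution in $\mathcal U$ satisfies
\begin{equation}\label{eq:linear}
\dot\xi=\begin{bmatrix}0&1\\-k_1&-k_2\end{bmatrix}\xi;
\end{equation}
\item[(ii)] $\G$ is forward invariant and, in the sense of
Definition~\ref{def:les}, locally exponentially stable in $\mathcal U$;
solutions starting on $\G$ extend to all $t\ge0$;
\item[(iii)] $\G$ consists of the two branches $\tau=\pm t_\C(x)$, on which
$\dot x=\pm\bar v\,t_\C(x)$, that is, $\dot s=\pm\bar v$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $a\ne0$ on $\mathcal U$, the feedback is defined. By \eqref{eq:ddot},
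$\ddot h_1=a\omega+\bar v^2\Hess h_1(\tau,\tau)=\nu$, which is (i).

The matrix in \eqref{eq:linear} has negative trace and positive determinant,
so it is Hurwitz and \eqref{eq:decay} holds. Hence $\G=\xi^{-1}(0)$ is forward
invariant. By Lemma~\ref{lem:heading}, $\xi$ gives transverse coordinates, so
$\G$ is locally exponentially stable. Moreover, $\G$ is closed in $\R^6$ and
$\|\dot x\|=|\bar v|$. Over a bounded time interval, a solution on $\G$
therefore stays in a compact subset of $\mathcal U$, and so can be continued.
This proves (ii).

Setting $\xi_2=0$ in \eqref{eq:heading} gives $\tau=\pm t_\C(x)$, and (iii)
follows from $\dot x=\bar v\tau$.
\end{proof}

\section{Feedback Control Scheme 2}

Applying \eqref{eq:ddot} to $h_1$ and $h_2$ gives
$\ddot h=A(\bar u,\omega)+\beta$, where $\beta_i=z^2\Hess h_i(\tau,\tau)$ and
$A$ is the linear map
\begin{equation}\label{eq:A}
A(\bar u,\omega)=\dd h[\bar u\tau+z\omega\sigma].
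\end{equation}
With $\nu$ as in \eqref{eq:static} and $k_3>0$, the dynamic feedback
of~\cite{AkhLaw26} is
\begin{equation}\label{eq:dynamic}
(\bar u,\omega)=A^{-1}(\mu-\beta),\quad
\mu=\big(\nu,\ \upsilon_d'(h_2)\dot h_2-k_3e_2\big).
\end{equation}
Our gains $k_1,k_2,k_3$ are called $k_{11},k_{12},k_2$ there.

\begin{theorem}[{\cite[Theorem~8]{AkhLaw26}}]\label{thm:dyn}
Let $0$ be a regular value of $h_1$. The feedback \eqref{eq:dynamic} is well
defined on $\mathcal X$, and for solutions in $\mathcal X$:
\begin{enumerate}
\item[(i)] $\Gext$ is forward invariant and, in the sense of
Definition~\ref{def:les}, locally exponentially stable;
\item[(ii)] $e_2(t)=e^{-k_3t}e_2(0)$;
\item[(iii)] a solution starting on $\Gext$ has $x(t)\in\C$ for as long as it
stays in $\mathcal X$.
\end{enumerate}
\end{theorem}

\begin{proof}
On $\mathcal X$, the pair $\{\tau,z\sigma\}$ is a basis of $\mathsf{T}_x\M$
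and $\dd h$ is an isomorphism. Thus $A$ is invertible, and the feedback gives
$\ddot h=\mu$.

The first component of this equation is \eqref{eq:linear}, so
\eqref{eq:decay} holds. By Lemma~\ref{lem:heading}, $\xi$ gives transverse
coordinates for $\Gext$ in $\mathcal X$. This proves (i), and with it (iii).
The second component reads $\dot e_2=-k_3e_2$, which is (ii).
\end{proof}

Problems~\ref{prob:fixed} and~\ref{prob:dyn} are now solved, and the proof of
the two theorems is complete.

\section{Distance Estimates and Examples}\label{sec:examples}

Nothing above depends on this section, which compares
Definition~\ref{def:les} with stability in distance. Assume that the target
set $\mathsf S$, either $\G$ or $\Gext$, is nonempty. Let $\mathcal D$ be
$\mathcal U$ or $\mathcal X$ accordingly, and let $d(q)$ be the distance from
a state $q$ to $\mathsf S$.

\begin{proposition}\label{prop:distance}
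For each compact $K\subset\mathcal D$ there is $c_K\ge1$ such that every
solution with $q(0),q(t)\in K$ satisfies
\begin{equation}\label{eq:distance}
d(q(t))\le c_K\,e^{-\lambda t}\,d(q(0)).
\end{equation}
In Scheme~1 with $\C$ compact, all solutions starting sufficiently close to
$\G$ extend to every $t\ge0$ and satisfy \eqref{eq:distance} with one common
constant.
\end{proposition}

\begin{proof}
Near a point of $\mathsf S$, the chart of Lemma~\ref{lem:heading} is
bi-Lipschitz and flattens $\mathsf S$ to $\{\xi=0\}$. So $d$ and $\|\xi\|$ are
bounded by constant multiples of each other on a smaller neighborhood. The
same holds near any other point of $\mathcal D$: both functions are continuous,
and both are positive there because $\mathsf S$ is closed in $\mathcal D$.
Covering $K$ by finitely many such neighborhoods turns \eqref{eq:decay} into
\eqref{eq:distance}.

If $\C$ is compact, then so is $\G$, and
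$K=\{q\in\Q:d(q)\le\varepsilon\}$ is a compact subset of $\mathcal U$ for small
$\varepsilon>0$. By \eqref{eq:distance}, a solution with
$d(q(0))<\varepsilon/c_K$ has no first time at which $d=\varepsilon$. It stays
in $K$, and hence extends to all $t\ge0$.
\end{proof}

Passing from a level-set error to a distance is known to require some
hypothesis; see~\cite[Assumption~1]{KapProCao18}. The first example shows that
both theorems would be false if stability meant that the distance decays along
all nearby solutions, whatever the path.

\begin{example}\label{ex:distance}
Let $\M$ be the plane $x_3=0$, and take
\[
h_1=e^{-x_1}x_2,\quad h_2=x_1,\quad \bar v=1,\quad \upsilon_d\equiv1,
\]
with $k_1=1$, $k_2=2$, and $\mathcal U=\{a\ne0\}$. Then $\dd h$ has rank two
everywhere. For $\varepsilon>0$, consider the motion
\[
x(t)=(t,\varepsilon,0),\quad \tau=(1,0,0),\quad z=1,
\]
produced by $\bar u=\omega=0$. Along it $a=e^{-t}\ne0$ and
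$h_1=\varepsilon e^{-t}$, so $\ddot h_1=\nu$. Also $e_2=0$ and
$\ddot h_2=0=\mu_2$. These equations determine the inputs uniquely, so the
motion solves both closed-loop systems. Its distance from the target set equals
$\varepsilon$ for all time.
\end{example}

The second example shows that Theorem~\ref{thm:dyn} must be restricted to the
time spent in $\mathcal X$, as its part (iii) already is in~\cite{AkhLaw26}.

\begin{example}
With the data of Example~\ref{ex:distance}, start on $\Gext$ at $x=0$,
$\tau=(1,0,0)$, $z=-1$. The robot stays on the $x_1$-axis with
$z=\dot h_2=1-2e^{-k_3t}$. Its speed tends to zero as $t\uparrow(\ln2)/k_3$, so
it leaves $\mathcal X$ in finite time.
\end{example}

\section{Conclusion}

Both theorems of~\cite{AkhLaw26} follow from one differentiation and one
orthogonal expansion of the velocity. The expansion lets the derivative of the
path error replace the heading, which gives transverse coordinates at every
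nonzero speed. The resulting stability holds in these coordinates on the domain
of the feedback. It yields exponential decay of the distance on compact subsets
of that domain, but not in general.

\end{document}
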